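# A SHORT PROOF OF MARTÍNEZ'S THEOREM ON SECANT PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez studied an inexact-Newton method that tries a quasi-Newton step before calling a linear solver. He proved that, if the iterates converge to a nonsingular zero and the preconditioners satisfy the Dennis–Moré condition and are bounded together with their inverses, then convergence is superlinear and the trial step is eventually always accepted. We derive this theorem from one residual estimate and one identity. The proof needs no bound on the preconditioners themselves, and continuity of the Jacobian replaces his Lipschitz condition. One projection inequality then gives his theorems on least-change secant preconditioners. For the structured BFGS preconditioner, under symmetry, nonsingularity and Lipschitz hypotheses and with a positive definite Jacobian at the limit, we obtain both conclusions from any symmetric initial matrix.

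## 1. INTRODUCTION

Consider the nonlinear system

$$F(x)=0, \tag{1.1}$$

where $F$ is continuously differentiable with Jacobian $J$. A step of Newton's method requires the solution of

$$J(x_k)s=-F(x_k). \tag{1.2}$$

For large problems one usually settles for an approximate solution produced by an iterative linear solver. In the inexact-Newton methods of Dembo, Eisenstat, and Steihaug [8], the solver stops as soon as

$$|J(x_k)s_k+F(x_k)|\le\theta_k|F(x_k)|, \tag{1.3}$$

and the next iterate is $x_{k+1}=x_k+s_k$. Near a nonsingular zero, the choice $\theta_k\to0$ gives superlinear convergence, but it asks for more and more accuracy from the solver.

A preconditioner $B_k$ can offset this cost, and it can learn from earlier steps through the secant equation

$$B_{k+1}s_k=y_k,\qquad y_k=F(x_{k+1})-F(x_k). \tag{1.4}$$

Preconditioners of this kind go back to Nazareth and Nocedal [16] and to Nash [15]. Martínez [13] analyzed an algorithm that calls the solver only when the trial step $-B_k^{-1}F(x_k)$ fails a residual test with a *fixed* tolerance. His main result [13, Theorems 2.2 and 2.3] concerns iterates that converge to a nonsingular zero at which $J$ satisfies a Lipschitz condition. It says that the Dennis–Moré condition [9] implies superlinear convergence and that, if $|B_k|$ and $|B_k^{-1}|$ are also bounded, the solver is called only finitely often. For later work on secant preconditioners see [14], [3], and the survey [2].

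The proof in [13] has two stages. The first splits the iterations into two subsequences and adapts the argument of [9] to one and that of [8] to the other. The second, formulae (2.16)–(2.26) there, uses the superlinear rate to transfer the Dennis–Moré condition from $s_k$ to the error and then, in inverse form, to $y_k$ and to $F(x_k)$. We know of no simpler published proof, although we have not been able to consult the text of [14].

Our proof compares the trial step directly with the step actually taken. Their difference is $B_k^{-1}$ applied to the sum of two vectors, the linear residual and the Dennis–Moré defect, and both are $o(|F(x_k)|)$. This replaces the entire second stage and does not use the superlinear rate. For the first stage we regard a quasi-Newton step as an inexact-Newton step. That idea is not ours; it is developed systematically by Cătinaş [6].

In §2 we prove the main theorem. In §3 we recover the least-change results [13, Theorems 3.3 and 3.4], and in §4 we treat the structured BFGS preconditioner. The last two sections of proofs are not needed for §2, and none of our proofs invokes a convergence theorem from the literature.

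## 2. THE MAIN THEOREM

Let $|\cdot|$ be any norm on $\mathbb R^n$, and also the induced matrix norm. We abbreviate $F_k=F(x_k)$ and $J_k=J(x_k)$. The following is Algorithm 2.1 of [13].

**Algorithm 2.1.** Choose $x_0$, $B_0$, and numbers $0<\theta_k<\theta<1$ with $\theta_k\to0$. For $k=0,1,2,\dots$:

*Step 1.* If $B_k$ is singular, go to Step 3. Otherwise form the trial step $s_k^Q=-B_k^{-1}F_k$.

*Step 2.* If

$$|J_ks_k^Q+F_k|\le\theta|F_k|, \tag{2.1}$$

*accept* the trial step: put $s_k=s_k^Q$ and go to Step 4.

*Step 3.* Obtain, by any method, a step $s_k$ that satisfies (1.3).

*Step 4.* Put $x_{k+1}=x_k+s_k$ and choose a matrix $B_{k+1}$.

**Assumption 1.** The set $\Omega\subset\mathbb R^n$ is open and convex, $F:\Omega\to\mathbb R^n$ is of class $C^1$, and $x_*\in\Omega$ is a zero of $F$ at which $J_*=J(x_*)$ is nonsingular.

This is Assumption 1 of [13] without its Lipschitz condition. As in the theorems being reproved, we suppose that the iterates are defined, lie in $\Omega$, and converge to $x_*$.

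We write $u_k=O(a_k)$ if $|u_k|\le ca_k$ for a constant $c$ and all large $k$. We write $u_k=o(a_k)$ if $|u_k|\le\varepsilon_ka_k$ for all large $k$, with $\varepsilon_k\to0$. Superlinear convergence means $x_{k+1}-x_*=o(|x_k-x_*|)$.

Whichever branch of the algorithm is taken, the linear residual satisfies

$$r_k:=J_ks_k+F_k,\qquad |r_k|\le\theta|F_k|. \tag{2.2}$$

We first record the standard consequences of this inequality (compare [8]).

**Lemma 2.1.** *Let Assumption 1 hold, and let $x_{k+1}=x_k+s_k$ define a sequence in $\Omega$ that converges to $x_*$ and satisfies (2.2). Then*

$$F_k=O(|x_k-x_*|),\qquad x_k-x_*=O(|F_k|), \tag{2.3}$$

$$s_k=O(|F_k|),\qquad F_{k+1}=r_k+o(|F_k|). \tag{2.4}$$

*Proof.* Since $J_*$ is nonsingular, (2.3) follows from $F_k=J_*(x_k-x_*)+o(|x_k-x_*|)$. Since $J_k\to J_*$, we have $s_k=J_k^{-1}(r_k-F_k)=O(|F_k|)$ for large $k$. Finally, by the continuity of $J$,

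$$F_{k+1}-r_k=y_k-J_ks_k=\int_0^1[J(x_k+\tau s_k)-J_k]s_k\,d\tau=o(|s_k|). \tag{2.5}$$

This gives the second part of (2.4). $\square$

**Theorem 2.1.** *Let Assumption 1 hold, let the iterates of Algorithm 2.1 converge to $x_*$, and suppose that the Dennis–Moré condition*

$$(B_k-J_*)s_k=o(|s_k|) \tag{2.6}$$

*is satisfied.*

(a) *The convergence is superlinear.*

(b) *If there is $M$ such that $B_k$ is nonsingular and $|B_k^{-1}|\le M$ for all large $k$, then the trial step is accepted, so that $s_k=s_k^Q$, for all large $k$.*

*Proof.* Put $d_k=(B_k-J_k)s_k$. By (2.6), $J_k\to J_*$, and (2.4), we have $d_k=o(|F_k|)$. If the trial step is accepted, then $F_k=-B_ks_k$, so $r_k=-d_k$. Otherwise $|r_k|\le\theta_k|F_k|$. Hence, along the whole sequence,

$$|r_k|\le|d_k|+\theta_k|F_k|=o(|F_k|). \tag{2.7}$$

Now (2.4) gives $F_{k+1}=o(|F_k|)$, and (a) follows from (2.3).

For (b), note that $B_k(s_k-s_k^Q)=B_ks_k+F_k=r_k+d_k$. Therefore

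$$J_ks_k^Q+F_k=r_k-J_kB_k^{-1}(r_k+d_k). \tag{2.8}$$

The right side is $o(|F_k|)$, so (2.1) holds for all large $k$. $\square$

Part (a) contains Theorem 2.2 of [13], and the two parts together contain Theorem 2.3 of [13]. The bound on $|B_k|$ assumed there has not been used.

*Remark.* The bound on $|B_k^{-1}|$ cannot be omitted, even when the $B_k$ are nonsingular and bounded. Take $F(x)=x$ in the Euclidean plane, let $R$ be a rotation through a right angle, and put $x_{k+1}=\theta_kRx_k$ with $x_0\ne0$. Define $B_k$, in the basis $(x_k,Rx_k)$, by

$$\begin{pmatrix}1&0\\ \theta_k&\theta_k\end{pmatrix}.$$

The trial step is $-x_k+Rx_k$. Its residual $Rx_k$ has norm $|F_k|$, so it is never accepted. The step $s_k=-x_k+\theta_kRx_k$ satisfies (1.3), so the sequence is a run of Algorithm 2.1. Moreover, $|B_k|\le\sqrt3$, and (2.6) holds because $|(B_k-I)s_k|=(2\theta_k-\theta_k^2)|x_k|\le2\theta_k|s_k|$.

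## 3. PRECONDITIONERS DEFINED BY LEAST-CHANGE UPDATES

We now verify (2.6) in the framework of Martínez [12, 13], which builds on the least-change theory of [10, 11].

Let $X$ be a finite-dimensional real vector space. To each pair $x,z\in\Omega$ attach an affine subspace $V(x,z)\subset X$ and a scalar product $\langle\cdot,\cdot\rangle_{xz}$, with norm $\|\cdot\|_{xz}$. Let $\varphi:D\to\mathbb R^{n\times n}$ be continuous on an open set $D\subset\Omega\times X$, and put

$$\sigma(x,z)=\max\{|x-x_*|,|z-x_*|\}.$$

For the pair $(x_k,x_{k+1})$ we write $V_k$, $\langle\cdot,\cdot\rangle_k$, $\|\cdot\|_k$, and $\sigma_k$.

**Algorithm 3.1.** Choose any $E_0\in X$ and run Algorithm 2.1 with $B_k=\varphi(x_k,E_k)$, going directly to Step 3 if $(x_k,E_k)\notin D$. At Step 4 put

$$E_{k+1}=P_k(E_k), \tag{3.1}$$

where $P_k$ is the orthogonal projection onto $V_k$ for $\langle\cdot,\cdot\rangle_k$.

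Fix a Euclidean norm $\|\cdot\|$ on $X$. The next two assumptions are those of [13].

**Assumption 2.** There are $E_*\in X$ and $c_1\ge0$ such that every $V(x,z)$ contains a point $E$ with $\|E-E_*\|\le c_1\sigma(x,z)$.

**Assumption 3.** There is $c_2\ge0$ such that, for all $x,z\in\Omega$, each of the norms $\|\cdot\|$ and $\|\cdot\|_{xz}$ is at most $1+c_2\sigma(x,z)$ times the other.

In [13] the parameters $E_k$ are controlled by three bounded-deterioration lemmas in the tradition of [4], followed by an argument taken from [12]. One estimate suffices if the squared length of the update is kept from the start. This is the usual device for quasi-Fejér sequences; see Combettes and Vũ [7, §5] for variable metrics and sets with a common point.

**Lemma 3.1.** *Let Assumptions 2 and 3 hold, let $(x_k)\subset\Omega$ satisfy $\sum\sigma_k<\infty$, and let $(E_k)$ obey (3.1). Then $(E_k)$ is bounded and $\sum\|E_{k+1}-E_k\|^2<\infty$.*

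*Proof.* Put $W_k=E_k-E_*$ and $\Delta_k=E_{k+1}-E_k$. Choose $\widehat E_k\in V_k$ with $\|\widehat E_k-E_*\|\le c_1\sigma_k$. By (3.1), $\langle\Delta_k,E_{k+1}-\widehat E_k\rangle_k=0$. Expanding the squared norm of $W_k=W_{k+1}-\Delta_k$ therefore gives

$$\begin{aligned}
\|W_{k+1}\|_k^2+\|\Delta_k\|_k^2
&=\|W_k\|_k^2+2\langle\Delta_k,\widehat E_k-E_*\rangle_k\\
&\le\|W_k\|_k^2+\tfrac12\|\Delta_k\|_k^2+2\|\widehat E_k-E_*\|_k^2 .
\end{aligned}$$

Subtract $\frac12\|\Delta_k\|_k^2$ and apply Assumption 3 on both sides. With $q_k=(1+c_2\sigma_k)^4\ge1$, we get

$$\|W_{k+1}\|^2+\tfrac12\|\Delta_k\|^2\le q_k\bigl(\|W_k\|^2+2c_1^2\sigma_k^2\bigr). \tag{3.2}$$

By induction on $m$,

$$\|W_m\|^2+\frac12\sum_{k<m}\|\Delta_k\|^2\le\Bigl(\prod_{k<m}q_k\Bigr)\Bigl(\|W_0\|^2+2c_1^2\sum_{k<m}\sigma_k^2\Bigr).$$

The right side is bounded in $m$ because $\sum\sigma_k<\infty$. $\square$

The summability hypothesis is automatic in the setting of Lemma 2.1. Indeed, for any $t\in(\theta,1)$, (2.2) and (2.4) give $|F_{k+1}|\le t|F_k|$ for large $k$. Hence, by (2.3),

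$$\sum_k\sigma_k<\infty. \tag{3.3}$$

**Theorem 3.1.** *Let Assumptions 1–3 hold and let the iterates of Algorithm 3.1 converge to $x_*$. Suppose that all $(x_k,E_k)$ lie in a set $G\subset D$ that is closed in $\mathbb R^n\times X$. Suppose also that the secant equation (1.4) holds or, more generally, that*

$$(B_{k+1}-J_*)s_k=o(|s_k|). \tag{3.4}$$

*Then the convergence is superlinear. If, moreover, the $B_k$ are nonsingular with bounded inverses, then the trial step is accepted for all large $k$.*

*Proof.* By (2.5) and $J_k\to J_*$, (1.4) does imply (3.4). By (3.3) and Lemma 3.1, the sequence $(x_k,E_k)$ is bounded and its successive differences tend to zero. Its closure is a compact subset of $G$, on which $\varphi$ is uniformly continuous. Thus $B_{k+1}-B_k\to0$, so (3.4) gives (2.6), and Theorem 2.1 applies. $\square$

This contains Theorems 3.3 and 3.4 of [13]. The linear rate assumed there need not be postulated, and the bound on the inverses is needed only for acceptance.

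## 4. THE STRUCTURED BFGS PRECONDITIONER

In [13, §4], a conventional preconditioner $C(x)$, such as an incomplete Cholesky product, is corrected by BFGS updates of its inverse.

**Algorithm 4.1.** Choose a symmetric matrix $E_0$. Run Algorithm 2.1 with Step 1 replaced by

$$s_k^Q=-H_kF_k,\qquad H_k=C(x_k)^{-1}+E_k,$$

where every $C(x_k)$ is supposed nonsingular. At Step 4, keep $E_{k+1}=E_k$ if $s_k^{\mathsf T}y_k\le0$. Otherwise put $w_k=s_k-[C(x_{k+1})^{-1}+E_k]y_k$ and

$$E_{k+1}=E_k+\frac{w_ks_k^{\mathsf T}+s_kw_k^{\mathsf T}}{s_k^{\mathsf T}y_k}-\frac{w_k^{\mathsf T}y_k}{(s_k^{\mathsf T}y_k)^2}\,s_ks_k^{\mathsf T}. \tag{4.1}$$

**Assumption 4.** The matrices $J(x)$ and $C(x)$ are symmetric on $\Omega$, $J_*$ is positive definite, $C(x_*)$ is nonsingular, and there is $L$ such that

$$|J(x)-J_*|+|C(x)-C(x_*)|\le L|x-x_*|\qquad(x\in\Omega).$$

Theorem 4.2 of [13] requires some late $E_k$ to be close to $E_*=J_*^{-1}-C(x_*)^{-1}$, in order to keep $H_k$ away from singular matrices. Comparing the trial step with the actual step makes this unnecessary.

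**Theorem 4.1.** *Let Assumptions 1 and 4 hold and let $E_0$ be any symmetric matrix. If the iterates of Algorithm 4.1 converge to $x_*$, then the trial step is accepted for all large $k$ and the convergence is superlinear.*

*Proof.* If some $F_k$ vanishes, the trial steps are zero and accepted from then on, and there is nothing to prove. Otherwise (2.2) shows that every $s_k\ne0$.

We begin with the classical description of (4.1) as a projection [10, 12, 13]. The symmetric matrix $A=\int_0^1J(x+\tau(z-x))\,d\tau$ satisfies $A(z-x)=F(z)-F(x)$ and $|A-J_*|\le L\sigma(x,z)$. Shrink $\Omega$ to a small ball about $x_*$ and discard finitely many iterates. Then $C$ is nonsingular on $\Omega$ and, for some $c_2$,

$$[1+c_2\sigma(x,z)]^{-1}J_*\preceq A\preceq[1+c_2\sigma(x,z)]J_* \tag{4.2}$$

in the positive semidefinite order. In particular, $s_k^{\mathsf T}y_k>0$. On the space $X$ of symmetric matrices, define

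$$\langle E,Z\rangle_{xz}=\operatorname{tr}(EAZA),\qquad\|E\|^2=\operatorname{tr}(EJ_*EJ_*),$$

$$V(x,z)=\{E\in X:[C(z)^{-1}+E][F(z)-F(x)]=z-x\}.$$

Assumption 3 follows from (4.2), since $\operatorname{tr}(EPEQ)$ is nondecreasing in each of the positive semidefinite matrices $P$ and $Q$. Assumption 2 holds on a small enough ball, since $V(x,z)$ contains $A^{-1}-C(z)^{-1}$ and inversion is Lipschitz near $J_*$ and near $C(x_*)$.

By (4.1), $\Delta_k=E_{k+1}-E_k$ satisfies $\Delta_ky_k=w_k$, so $E_{k+1}\in V_k$. Also, $\Delta_k=s_kv^{\mathsf T}+vs_k^{\mathsf T}$ for some vector $v$. Hence, for every symmetric $Z$ with $Zy_k=0$,

$$\langle\Delta_k,Z\rangle_k=2v^{\mathsf T}AZAs_k=2v^{\mathsf T}AZy_k=0.$$

This proves (3.1). By (3.3), Lemma 3.1, and $C(x_k)^{-1}\to C(x_*)^{-1}$, the $H_k$ are bounded and $H_{k+1}-H_k\to0$.

The secant equation $H_{k+1}y_k=s_k$ now gives

$$s_k-s_k^Q=H_{k+1}F_{k+1}+(H_k-H_{k+1})F_k=H_{k+1}F_{k+1}+o(|F_k|). \tag{4.3}$$

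Suppose that infinitely many trial steps are rejected. Along those indices, $r_k=o(|F_k|)$ by (1.3). Then $F_{k+1}=o(|F_k|)$ by (2.4), and $s_k-s_k^Q=o(|F_k|)$ by (4.3). Thus

$$J_ks_k^Q+F_k=r_k-J_k(s_k-s_k^Q)=o(|F_k|),$$

which contradicts the failure of (2.1).

So the trial step is accepted for all large $k$. The left side of (4.3) then vanishes, and $s_{k+1}=-H_{k+1}F_{k+1}=o(|F_k|)$. By (2.2),

$$(1-\theta)|F_{k+1}|\le|J_{k+1}s_{k+1}|=o(|F_k|),$$

and (2.3) gives superlinear convergence. $\square$

*Remarks.* The statement of [13, Theorem 4.2] does not list the symmetry of $E_0$ or the Lipschitz condition on $C$. Its proof uses the first to identify (4.1) with a projection and the second to verify Assumption 2. We make no claim without them.

For ordinary BFGS with a line search on strongly convex problems, superlinear convergence from any positive definite initial matrix is classical; see Byrd and Nocedal [5], and An [1] for a recent variant. In Theorem 4.1 the $H_k$ may be indefinite or singular, because the residual test supplies the needed lower bound on the step.

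## 5. CONCLUSIONS

Martínez's main theorem follows from the estimate (2.7) and the identity (2.8), and his least-change theorems require in addition only the projection inequality (3.2). The shorter argument also shows what each hypothesis does. For iterates converging to a nonsingular zero of a $C^1$ map, the Dennis–Moré condition alone gives the superlinear rate. The bound on $|B_k^{-1}|$ serves only to end the calls to the linear solver, and no bound on $|B_k|$ is needed.

Like the results of [13], ours are asymptotic. They do not estimate how many calls to the solver occur before the trial step takes over.
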